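\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\rin}{{\rm in}}
\newcommand{\rex}{{\rm ex}}

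\title{Lipschitz Desingularization of Convex Functions and Almost Sure Convergence of Inexact and Adaptive Methods with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
{\small{\bf Abstract}. Convergence of the iterates of gradient methods with relative errors is usually derived from a Polyak-\L ojasiewicz-Kurdyka (PLK) condition, which convex functions can violate, and from the decrease of a merit function, which noise destroys. We remove both requirements for convex problems in $\R^n$. Every convex function with a minimizer is shown to admit a \emph{Lipschitz} function, comparable to the distance to the solution set, whose gradient has norm at least one and makes an arbitrarily small prescribed angle with the gradient of the objective. The Lipschitz constant depends only on the dimension and the angle. We deduce that stochastic gradient descent with momentum, any relative bias below one, and nonincreasing nonsummable stepsizes $\tau_k$ converges almost surely to a minimizer on all smooth convex problems if and only if $\sum\tau_k^{3/2}<\infty$. We also prove that the iterates of Adam converge almost surely on nonsmooth Lipschitz convex problems for regular schedules with $\sum\tau_k\sqrt{1-\beta_{2,k}}<\infty$. For constant stepsizes, inexact gradient descent with momentum has finite length under relative errors combined with merely summable absolute errors. This last statement fails for polynomials, so it does not follow from any PLK argument.}

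\section{Introduction}\label{intro}

We study first-order methods with momentum for the problem
\begin{align}\label{problem}
{\rm minimize}\quad f(x)\quad\text{subject to }\;x\in\R^n,
\end{align}
where $f$ is convex and the solution set $X^*$ is nonempty, possibly unbounded. In place of the gradient at a point $x$, the methods use a vector $g+\xi$, where $\xi$ is a centered random vector and
\begin{align}\label{oracle}
\norm{g-\nabla f(x)}\le\nu\norm{g}+\varepsilon,\qquad \nu\in(0,1),\quad\varepsilon\ge0.
\end{align}
Khanh, Mordukhovich and Tran \cite{KMT} showed that the case $\varepsilon=0$, $\xi=0$ of this model contains the extragradient method, sharpness-aware minimization, and the inexact proximal point method. After a rescaling, it also contains every gradient method with uniformly positive definite and bounded preconditioners. The question addressed here is whether the \emph{iterates} of such methods converge.

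Two tools are commonly used for this question. The first is quasi-Fej\'er monotonicity \cite{RS}. It handles noise and summable errors, but it is tied to one inner product. It therefore requires summable relative errors \cite{Rock} or metrics of summable variation \cite{CV}. The second is the PLK condition \cite{AMA,ABS}, under which \cite[Theorem~3.5]{KMT} establishes convergence of the inexact gradient descent method with momentum (IGDm). This condition provides a function $V=\varphi\circ(f-\min f)$ with $\nabla V$ parallel to $\nabla f$ and $\norm{\nabla V}\ge1$, and it tolerates a constant relative error. However, a smooth convex function need not satisfy it \cite{BDLM}, and several classical methods fail to converge on smooth convex functions \cite{BP}. Moreover, $V$ is in general not Lipschitz, so a small error can undo a long descent. Neither tool covers a general convex function when a relative error and noise occur together, as they do in preconditioned stochastic gradient descent. The extension of IGDm to stochastic problems is among the directions proposed in \cite{KMT}.

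In this paper, we construct a function that has the advantages of both tools. For every $c\in(0,1)$ and every differentiable convex $f$, Theorem~\ref{desing} provides a Lipschitz function $V$ with
\begin{align}\label{V intro}
d(x,X^*)\le V(x)\le G\,d(x,X^*),\qquad 1\le\norm{\nabla V(x)}\le G,\qquad \angle\big(\nabla V(x),\nabla f(x)\big)\le\arcsin c
\end{align}
for almost all $x\notin X^*$, where \emph{$G$ depends only on $n$ and $c$}. In particular, the gradient directions of any convex function are uniformly close to those of a function, namely $V^2/2$, that satisfies the Polyak-\L ojasiewicz inequality. Behind \eqref{V intro} is an estimate for arbitrary paths, along which $f$ may rise and fall any number of times (Theorem~\ref{length}):
\begin{align}\label{length intro}
\text{length}\;\le\;G\,\big(d(x^0,X^*)+\text{total length of the steps that do not descend steeply}\big).
\end{align}
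Table~\ref{table} lists the consequences for algorithms. In each case the whole sequence of iterates converges to a minimizer, almost surely when noise is present. No growth condition and no boundedness of the iterates is assumed.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Class of functions & Main condition & Condition necessary & Result\\
\midrule
IGDm with absolute errors & convex, $\mathcal C^{1,1}_L$ & $\sum\varepsilon_k<\infty$ & yes & Theorem~\ref{det}\\
Stochastic IGDm & convex, $\mathcal C^{1,1}_L$ & $\sum\tau_k^{3/2}<\infty$ & yes & Theorem~\ref{stoch}\\
Adam and related methods & convex, Lipschitz & $\sum\tau_k\sqrt{\eta_k}<\infty$ & not claimed & Theorem~\ref{adaptive}\\
\bottomrule
\end{tabular}
\caption{Convergence of the iterates. Here $\tau_k$ is the stepsize and $\eta_k$ is the rate of change of the metric.}\label{table}
\end{table}

We now compare these results with earlier work. The closest \emph{geometric} results concern self-contracted curves, which include the exact gradient trajectories of convex functions. Bounded curves of this type have finite length in Euclidean spaces \cite{MP,DDDL} and in finite-dimensional normed spaces \cite{ST}. The same holds for the $\lambda$-curves of \cite{DDD}, a relaxation of self-contractedness, when $\lambda<1/n$. Estimate \eqref{length intro} allows any fixed angle below $\pi/2$ between a step and the negative gradient. More importantly, it allows ascent. For paths that only descend, it follows from Proposition~\ref{nested}, an auxiliary result about nested convex sets. Applying that proposition again after every ascent would multiply the constant each time, which is useless for stochastic methods. The main work is to obtain one constant for all ascents together.

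On the \emph{stochastic} side, the classical theory for gradient-related directions gives convergence of the values and stationarity of accumulation points \cite{BT}. Recent studies of relative and mixed errors concern values and gradient norms \cite{VG,VTG,BCS}. Convergence of the iterates is known under \L ojasiewicz-type inequalities \cite{Tadic,DK,QMM}, and the range $\tau_k=k^{-a}$, $a>2/3$, appears in \cite{DK} as a sufficient condition in that setting. For adaptive methods, the iterates of deterministic AdaGrad converge on smooth convex functions because its metric is monotone \cite{TP}. The metric of Adam \cite{KB} is not monotone. With a constant second-moment parameter Adam can fail on convex problems \cite{RKK}, while for suitable schedules its accumulation points are stationary \cite{BB,XHLT}. We are not aware of a result that gives convergence of its iterates on general convex problems with nonunique solutions.

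The paper proceeds as follows. Section~\ref{prelim} defines steep steps and collects auxiliary estimates. Section~\ref{main} proves \eqref{length intro} and \eqref{V intro}. Section~\ref{methods} treats the three methods of Table~\ref{table}, and Section~\ref{conc} discusses what remains open.

\section{Preliminaries and Auxiliary Results}\label{prelim}

We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}_1$ for the $\ell_1$-norm, $\B$ for the closed Euclidean unit ball, and $d(x,S)$ for the distance from $x$ to a set $S$. The support function of a compact set $U$ is $h_U(w):=\max_{u\in U}\ip{u,w}$. We put $\overline\R:=(-\infty,\infty]$ and $\N:=\{1,2,\ldots\}$. The class $\mathcal C^{1,1}_L$ consists of the differentiable functions with an $L$-Lipschitz gradient on $\R^n$.

The following notion describes the descent steps used throughout the paper.

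\begin{Definition}\label{steep}
Let $f:\R^n\to\overline\R$ and $c\in(0,1]$. A step from $x$ to $x^+\ne x$ is \emph{$c$-steep} if there is a unit vector $u$, called a \emph{normal} of the step, such that
\begin{align}\label{steep ineq}
\ip{u,x-y}\ge c\norm{x^+-x}\quad\text{whenever }\;f(y)\le f(x^+).
\end{align}
A \emph{path} is a finite sequence $x^0,\ldots,x^N$ in $\R^n$, $N\ge0$. Its \emph{length} is $\ell:=\sum_{k<N}\norm{x^{k+1}-x^k}$. Its \emph{defect} $E$ is the sum of the lengths of those steps that are not $c$-steep.
\end{Definition}

A steep step satisfies $f(x^+)<f(x)$, since otherwise $y=x$ would violate \eqref{steep ineq}. Convexity enters our analysis through the next lemma. Its first condition is the primary descent condition of \cite{AMA}.

\begin{Lemma}\label{criteria}
Let $f$ be proper and convex, and let $x^+\ne x$. The step from $x$ to $x^+$ is $c$-steep in each of the following cases:
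\begin{enumerate}[\bf(i)]
\item $f(x)-f(x^+)\ge c\norm{w}\norm{x^+-x}$ for some nonzero $w\in\partial f(x)$.
\item $\ip{w,x-x^+}\ge c\norm{w}\norm{x^+-x}$ for some nonzero $w\in\partial f(x^+)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Take $u:=w/\norm{w}$ and let $f(y)\le f(x^+)$. In case (i), we have $\ip{w,x-y}\ge f(x)-f(y)\ge f(x)-f(x^+)$. In case (ii), we have $\ip{w,x^+-y}\ge0$, and hence $\ip{w,x-y}\ge\ip{w,x-x^+}$.
\end{proof}

The next lemma says that an increasing sequence of convex functions can rise under a moving point only by a small fraction of the distance that the point travels.

\begin{Lemma}\label{sublinear}
For every integer $d\ge0$ and every $\varepsilon>0$, there is a number $A_d(\varepsilon)$ with the following property. If $\varphi_0\le\ldots\le\varphi_m$ are convex functions on $\R^d$ with $\norm{\cdot}_1-b\le\varphi_i\le\norm{\cdot}_1$ for some $b\ge0$, then all $w^1,\ldots,w^m\in\R^d$ satisfy
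\begin{align*}
\sum_{i=1}^m(\varphi_i-\varphi_{i-1})(w^i)\le\varepsilon\sum_{i=1}^{m-1}\norm{w^{i+1}-w^i}_1+A_d(\varepsilon)\,b.
\end{align*}
\end{Lemma}
\begin{proof}
We use induction on $d$. For $d=0$ the sum telescopes, and $A_0=1$. Let $d\ge1$ and $P:=[-1,1]^d$. The conjugates $\varphi_i^*$ have domain $P$, take values in $[0,b]$ there, and are nonincreasing in $i$. Choose a finite set $T\subset[-1,1]$ that contains $\pm1$ and has gaps at most $\varepsilon/2$. The $J:=d|T|$ hyperplanes $\{p_j=t\}$, $t\in T$, cut $P$ into closed boxes. Let $\Sigma$ be the part of $P$ covered by these hyperplanes, and define
\begin{align*}
\varphi_i^{j,t}(w):=\max\big\{\ip{p,w}-\varphi_i^*(p)\;\big|\;p\in P,\ p_j=t\big\},\qquad
\psi_i:=\max_{j,t}\varphi_i^{j,t},\qquad r_i:=\varphi_i-\psi_i.
\end{align*}
Since $\Sigma$ contains the vertices of $P$, we have $\norm{\cdot}_1-b\le\psi_i\le\varphi_i$, and so $0\le r_i\le b$.

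We claim that $r_i$ is $(\varepsilon/2)$-Lipschitz for the $\ell_1$-norm. Let $\varphi_i$ and $\psi_i$ be differentiable at $w$. The point $p:=\nabla\varphi_i(w)$ maximizes the concave function $\theta:=\ip{\cdot,w}-\varphi_i^*$ over $P$. Let $Q$ be a box containing $p$, and let $q$ maximize $\theta$ over $\Sigma$. The boundary of $Q$ lies in $\Sigma$, so the segment $[p,q]$ contains a point $q'\in Q\cap\Sigma$. By concavity, $\theta(q')\ge\theta(q)$. Thus $q'$ also maximizes $\theta$ over $\Sigma$, which gives $q'=\nabla\psi_i(w)$. Hence every coordinate of $\nabla r_i(w)=p-q'$ is at most $\varepsilon/2$ in absolute value. This holds for almost all $w$ and $r_i$ is Lipschitz, so the claim follows.

Put $W:=\sum_{i<m}\norm{w^{i+1}-w^i}_1$. Summation by parts yields
\begin{align*}
\sum_{i=1}^m(r_i-r_{i-1})(w^i)=r_m(w^m)-r_0(w^1)+\sum_{i=1}^{m-1}\big(r_i(w^i)-r_i(w^{i+1})\big)\le b+\frac{\varepsilon}{2}W.
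\end{align*}
For fixed $(j,t)$, the functions $\varphi_i^{j,t}(w)-tw_j$ depend only on the other $d-1$ coordinates of $w$ and satisfy the assumptions of the lemma on $\R^{d-1}$. The induction hypothesis with $\varepsilon/(2J)$ gives
\begin{align*}
\sum_{i=1}^m(\psi_i-\psi_{i-1})(w^i)\le\sum_{j,t}\sum_{i=1}^m(\varphi^{j,t}_i-\varphi^{j,t}_{i-1})(w^i)\le\frac{\varepsilon}{2}W+JA_{d-1}\Big(\frac{\varepsilon}{2J}\Big)b.
\end{align*}
Adding the two estimates proves the lemma with $A_d(\varepsilon):=1+JA_{d-1}(\varepsilon/(2J))$.
\end{proof}

We deduce a length bound for points that are cut off, one after another, by half-spaces containing all later points.

\begin{Proposition}\label{nested}
For all $n\in\N$ and $c\in(0,1]$, there is $\Gamma=\Gamma(n,c)\ge1$ with the following property. Let $y^1,\ldots,y^m\in\R^n$, let $\rho,t_i,e_i\ge0$ with $\norm{y^{i+1}-y^i}\le t_i$ for $i<m$, and let $a_1,\ldots,a_m$ be affine functions with $\norm{\nabla a_i}\le1$ such that
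\begin{align*}
a_i(y^1)\le\rho,\qquad a_i(y^i)\ge ct_i-e_i,\qquad a_i(y^j)\le0\;\text{ for }\;j>i.
\end{align*}
Then $\sum_{i=1}^mt_i\le\Gamma\big(\rho+\sum_{i=1}^me_i\big)$.
\end{Proposition}
\begin{proof}
We may assume that $y^1=0$ and $\rho>0$. Put $R_0:=\rho+\sum_ie_i$ and $R_i:=R_{i-1}+t_i$, so that $\norm{y^i}\le R_{i-1}-R_0$. Since $a_i(0)\ge a_i(y^i)-\norm{y^i}$, we have
\begin{align}\label{offset}
ct_i-R_{i-1}\le a_i(0)-\rho\le0.
\end{align}
Rescale the points and the functions by setting
\begin{align*}
w^i:=\frac{y^i}{R_i}\in\B,\qquad\tilde a_i(w):=\ip{\nabla a_i,w}+\frac{a_i(0)-\rho}{R_i}.
\end{align*}
Let $b:=\sqrt n+1$, $\varphi_0:=\norm{\cdot}_1-b$, and $\varphi_i:=\max\{\varphi_{i-1},\tilde a_i\}$. By \eqref{offset}, these functions satisfy the assumptions of Lemma~\ref{sublinear}. For $j<i$, it follows from \eqref{offset} and $R_j\le R_i$ that $\tilde a_j(w^i)\le(a_j(y^i)-\rho)/R_i\le-\rho/R_i$. We also have $\varphi_0(w^i)\le-1\le-\rho/R_i$ and $\tilde a_i(w^i)=(a_i(y^i)-\rho)/R_i$. Therefore,
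\begin{align*}
(\varphi_i-\varphi_{i-1})(w^i)\ge\frac{ct_i-e_i}{R_i},\qquad\text{while}\qquad
\norm{w^{i+1}-w^i}\le\frac{t_i}{R_{i+1}}+\frac{\norm{y^i}\,t_{i+1}}{R_iR_{i+1}}\le\frac{t_i}{R_i}+\frac{t_{i+1}}{R_{i+1}}.
\end{align*}
Put $S:=\sum_it_i/R_i$, $\varepsilon:=c/(4\sqrt n)$, and $A:=A_n(\varepsilon)$. Lemma~\ref{sublinear} gives $cS-1\le cS/2+Ab$, that is, $S\le2(1+Ab)/c$. By \eqref{offset} we have $ct_i\le R_{i-1}$, and so $R_i\le2R_{i-1}/c$. Consequently,
\begin{align*}
\log\frac{R_m}{R_0}\le\sum_{i=1}^m\frac{t_i}{R_{i-1}}\le\frac{2S}{c}\le\frac{4(1+Ab)}{c^2}.
\end{align*}
Since $\sum_it_i\le R_m$, the result holds with $\Gamma:=\exp(4(1+Ab)/c^2)$.
\end{proof}

We also need the classical Minkowski-Radon theorem; see, e.g., \cite{Grunbaum}. It states that the centroid $\bar u$ of a nonempty compact convex set $U\subset\R^n$, taken in the affine hull of $U$, satisfies $\bar u-U\subset n(U-\bar u)$. In terms of support functions, this reads
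\begin{align}\label{centroid}
\bar u\in U\qquad\text{and}\qquad h_U(w)\le(n+1)\ip{\bar u,w}+n\,h_U(-w)\;\text{ for all }\;w\in\R^n.
\end{align}

The last two lemmas of this section are elementary. The first separates the two errors in \eqref{oracle}. The second provides the time windows that are standard in stochastic approximation; cf.\ \cite{Tadic,QMM}.

\begin{Lemma}\label{split}
If $\norm{g-p}\le\nu\norm{g}+\varepsilon$ with $\nu\in(0,1)$ and $\varepsilon\ge0$, then there is $\hat g$ with $\norm{\hat g-p}\le\nu\norm{\hat g}$ and $\norm{\hat g-g}\le\varepsilon/(1-\nu)$.
\end{Lemma}
\begin{proof}
Let $t:=\varepsilon/(1-\nu)$. If $\norm{g-p}\le t$, take $\hat g:=p$. Otherwise, let $\hat g$ be the point of $[g,p]$ at distance $t$ from $g$. Then $\norm{\hat g-p}\le\nu\norm{g}+\varepsilon-t\le\nu\norm{\hat g}+\nu t+\varepsilon-t=\nu\norm{\hat g}$.
\end{proof}

\begin{Lemma}\label{windows}
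Let $\tau_k>0$ and $\eta_k\in(0,1]$ be such that $\{\tau_k^2/\eta_k\}$ is nonincreasing, $\sum\eta_k=\infty$, and $\sum\tau_k\sqrt{\eta_k}<\infty$. Then $\N$ can be split into consecutive finite intervals $I_1,I_2,\ldots$ such that
\begin{align*}
\sum_{k\in I_i}\eta_k\le2\;\text{ for all }\;i\qquad\text{and}\qquad\sum_{i=1}^\infty S_i<\infty,\quad\text{where }\;S_i:=\Big(\sum_{k\in I_i}\tau_k^2\Big)^{1/2}.
\end{align*}
\end{Lemma}
\begin{proof}
End each interval as soon as the sum of $\eta_k$ over it reaches $1$. If $a$ is the first index of $I_i$ and $i\ge2$, then $S_i^2\le2\tau_a^2/\eta_a$ and $\tau_a/\sqrt{\eta_a}\le\sum_{k\in I_{i-1}}\eta_k\cdot\tau_k/\sqrt{\eta_k}$. Summing over $i$ completes the proof.
\end{proof}

\section{Lipschitz Desingularization of Convex Functions}\label{main}

This section has two parts. The first studies paths that never go below their initial value, by induction on the set in which their normals lie. The second derives the length estimate and the function $V$. Throughout, $f:\R^n\to\overline\R$ and $c\in(0,1]$ are fixed, ``steep'' means $c$-steep, and $\Gamma$ is taken from Proposition~\ref{nested}. Convexity of $f$ is not needed before Theorem~\ref{desing}, because the required separation is part of Definition~\ref{steep}.

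\subsection{Excursions and Their Properties}

For a path $x^0,\ldots,x^N$ and $a\le b$, we denote by $[a,b]$ the subpath $x^a,\ldots,x^b$, and by $\ell[a,b]$ and $E[a,b]$ its length and defect. Let $\mathcal U$ be the family of compact convex sets $U$ with $0\in U\subset\B$. A path is called
\begin{itemize}
\item an \emph{excursion} if $f(x^0)\le f(x^k)$ for all $k$;
\item a \emph{$U$-path}, for $U\in\mathcal U$, if each of its steep steps has a normal in $U$;
\item \emph{$\Lambda$-tame}, for $\Lambda\ge1$, if $\ell[a,b]\le\Lambda E[a,b]$ whenever $[a,b]$ is an excursion.
\end{itemize}
A \emph{$U$-excursion} is an excursion that is also a $U$-path. Our goal is to show that all paths are tame with one constant. We first check that tame paths behave like descending ones.

\begin{Lemma}\label{records}
Let $x^0,\ldots,x^N$ be a $\Lambda$-tame $U$-path, and let $z$ be the first of its points at which $f$ is smallest. Then $\norm{x^N-z}\le\Lambda E$ and
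\begin{align*}
\ell\le\Gamma\big(h_U(x^0-y)+3\Lambda E\big)\quad\text{whenever }\;f(y)\le f(z).
\end{align*}
\end{Lemma}
\begin{proof}
Put $r_1:=0$, and let $r_{i+1}$ be the first index $k>r_i$ with $f(x^k)<f(x^{r_i})$, as long as there is one. The last of these indices, $r_{m+1}$, gives the point $z$. The subpaths $[r_i,r_{i+1}-1]$ for $i\le m$ and $[r_{m+1},N]$ are excursions. In particular, $\norm{x^N-z}\le\ell[r_{m+1},N]\le\Lambda E$.

For $i\le m$, put $y^i:=x^{r_i}$, $t_i:=\ell[r_i,r_{i+1}]$, and $k:=r_{i+1}-1$. If the step from $x^k$ to $x^{k+1}$ is steep with a normal $u\in U$, define
\begin{align*}
a_i(w):=\ip{u,w-x^k}+c\norm{x^{k+1}-x^k},\qquad e_i:=2\ell[r_i,k].
\end{align*}
Then $a_i(y^i)\ge c\norm{x^{k+1}-x^k}-\ell[r_i,k]\ge ct_i-e_i$. By \eqref{steep ineq}, the function $a_i$ is nonpositive at $y$ and at all $y^j$ with $j>i$. Hence $a_i(x^0)\le\ip{u,x^0-y}\le h_U(x^0-y)$. If the step is not steep, the same properties hold for $a_i:=0$ and $e_i:=t_i$. Tameness gives $\sum_ie_i\le2\Lambda E$. By Proposition~\ref{nested}, $\ell[0,r_{m+1}]\le\Gamma(h_U(x^0-y)+2\Lambda E)$. Adding $\ell[r_{m+1},N]$ finishes the proof.
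\end{proof}

Put $\kappa:=1/(4(n+1)\Gamma)$. For $U\in\mathcal U$, define
\begin{align*}
D(U):=\big\{v\;\big|\;\norm{v}=1,\ h_U(v)\ge\kappa\big\},\qquad
U_v:=\big\{u\in U\;\big|\;\ip{u,v}\le\kappa/2\big\}\in\mathcal U\;\text{ for }\;v\in D(U).
\end{align*}
The next proposition is the core of the paper. It rests on a dichotomy. If the sublevel set at a point extends far in a direction $v\in D(U)$, then excursions from that point use only normals in the smaller set $U_v$. At the remaining points, one linear function measures the progress of the path. It is essential that $\kappa$ does not depend on $\Lambda$.

\begin{Proposition}\label{step}
There is $K=K(n,c)\ge1$ with the following property. Let $U\in\mathcal U$ and $\Lambda\ge1$. If for every $v\in D(U)$ all $U_v$-excursions satisfy $\ell\le\Lambda E$, then all $U$-excursions satisfy $\ell\le K\Lambda E$.
\end{Proposition}
\begin{proof}
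In this proof, $C$ denotes constants that depend only on $n$ and $c$. Put $M:=2\Lambda/\kappa$ and
\begin{align*}
\Delta(x):=\sup\big\{\norm{y-x}\;\big|\;f(y)\le f(x),\ h_U(y-x)\ge\kappa\norm{y-x}\big\}\in[0,\infty].
\end{align*}
Since $h_U\le\norm{\cdot}$, this definition implies that
\begin{align}\label{depth}
h_U(y-x)\le\kappa\norm{y-x}+\Delta(x)\quad\text{whenever }\;f(y)\le f(x).
\end{align}
We divide the argument into three claims.

\medskip\noindent{\bf Claim 1.} \emph{A $U$-excursion $x^0,\ldots,x^N$ with $\Delta(x^0)>ME$ satisfies $\ell\le\Lambda E$.}

\smallskip\noindent
Choose $y$ with $f(y)\le f(x^0)$, $\norm{y-x^0}>ME$, and $v:=(y-x^0)/\norm{y-x^0}\in D(U)$. We show by induction on $k$ that $[0,k]$ is a $U_v$-excursion. This is trivial for $k=0$. If it holds for some $k<N$, then $\norm{x^k-x^0}\le\Lambda E$ by the assumption of the proposition. Suppose that the next step is steep with a normal $u\in U$. Since $f(y)\le f(x^0)\le f(x^{k+1})$, we have $\ip{u,y-x^k}\le0$. Hence
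\begin{align*}
\norm{y-x^0}\ip{u,v}\le\ip{u,x^k-x^0}\le\Lambda E\le\frac{\kappa}{2}\norm{y-x^0},
\end{align*}
so $u\in U_v$. Thus the whole path is a $U_v$-excursion, and the claim follows.

\medskip
Now fix an arbitrary $U$-excursion $x^0,\ldots,x^N$, and let $\bar u$ satisfy \eqref{centroid}. Call $[a,b]$ with $a<b$ a \emph{block} if
\begin{align*}
\Delta(x^a)\le ME[a,b]\qquad\text{and}\qquad\Delta(x^r)>ME[r,b]\;\text{ for }\;a<r<b.
\end{align*}

\noindent{\bf Claim 2.} \emph{Every block $[a,b]$ is $3\Gamma\Lambda$-tame.}

\smallskip\noindent
By Claim 1, the subpath $[a+1,b]$ is $\Lambda$-tame. It remains to consider an excursion $[a,t]$ with $a<t\le b$. Its first step does not decrease $f$ and so is not steep. Thus $s:=\norm{x^{a+1}-x^a}=E[a,a+1]$. Lemma~\ref{records}, applied to $[a+1,t]$ with $y=x^a$, gives
\begin{align*}
\ell[a,t]\le s+\Gamma\big(s+3\Lambda E[a+1,t]\big)\le3\Gamma\Lambda E[a,t].
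\end{align*}

\noindent{\bf Claim 3.} \emph{Every block $[a,b]$ satisfies}
\begin{align}\label{linear}
\ell[a,b]\le\frac{1}{2\kappa}\ip{\bar u,x^a-x^b}+C\Lambda E[a,b].
\end{align}
By Claim 2 and Lemma~\ref{records}, the block contains a point $z$ with $f(z)\le f(x^a)$ such that
\begin{align*}
\norm{x^b-z}\le C\Lambda E[a,b],\qquad\ell[a,b]\le\Gamma h_U(x^a-z)+C\Lambda E[a,b].
\end{align*}
By \eqref{depth}, we have $h_U(z-x^a)\le\kappa\,\ell[a,b]+ME[a,b]$. Using \eqref{centroid} with $w=x^a-z$, we obtain
\begin{align*}
\ell[a,b]\le(n+1)\Gamma\ip{\bar u,x^a-z}+n\Gamma\kappa\,\ell[a,b]+C\Lambda E[a,b]
\le\frac{1}{4\kappa}\ip{\bar u,x^a-x^b}+\frac12\ell[a,b]+C\Lambda E[a,b],
\end{align*}
which is \eqref{linear}.

\medskip
To finish the proof, we split the excursion into blocks, going backward. Start with $b=N$. As long as there is an index $a<b$ with $\Delta(x^a)\le ME[a,b]$, take the largest one, record the block $[a,b]$, and replace $b$ by $a$. This produces indices $0\le b_0<\ldots<b_m=N$ such that each $[b_{j-1},b_j]$ is a block, and either $b_0=0$ or $\Delta(x^0)>ME[0,b_0]$. By Claim 1,
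\begin{align}\label{first piece}
\ell[0,b_0]\le\Lambda E.
\end{align}
If $m=0$, we are done. Otherwise, put $a:=b_{m-1}$, so that $\Delta(x^a)\le ME$. Sum \eqref{linear} over the blocks contained in $[b_0,a]$ and use \eqref{first piece}. Then apply \eqref{depth} at $x^a$ with $y=x^0$, which is allowed because the path is an excursion. Since $\bar u\in U$, this gives
\begin{align*}
\ell[0,a]\le\frac{1}{2\kappa}\ip{\bar u,x^0-x^a}+C\Lambda E\le\frac{1}{2\kappa}\big(\kappa\,\ell[0,a]+ME\big)+C\Lambda E.
\end{align*}
Hence $\ell[0,a]\le C\Lambda E$. For the last block, Claim 2 and Lemma~\ref{records} with $y=x^0$ give $\ell[a,N]\le\Gamma\norm{x^a-x^0}+C\Lambda E\le C\Lambda E$. This completes the proof.
\end{proof}

\subsection{Length Estimate and Desingularizing Function}

We can now bound the length of an arbitrary path.

\begin{Theorem}\label{length}
For all $n\in\N$ and $c\in(0,1]$, there is $G=G(n,c)\ge1$ with the following property. If $f:\R^n\to\overline\R$ has a nonempty set of minimizers $X^*$, then every path $x^0,\ldots,x^N$ satisfies
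\begin{align*}
\sum_{k=0}^{N-1}\norm{x^{k+1}-x^k}\le G\big(d(x^0,X^*)+E\big),
\end{align*}
where $E$ is the total length of the steps that are not $c$-steep.
\end{Theorem}
\begin{proof}
Define the \emph{rank} of $U\in\mathcal U$ as the supremum of all $p$ for which there is a chain $U^0=U$, $U^i=(U^{i-1})_{v_i}$ with $v_i\in D(U^{i-1})$ for $i=1,\ldots,p$. For $i<j$ in such a chain, we have $h_{U^{j-1}}(v_i)\le\kappa/2$ and $h_{U^{j-1}}(v_j)\ge\kappa$. Support functions of subsets of $\B$ are $1$-Lipschitz, so $\norm{v_i-v_j}\ge\kappa/2$. A comparison of volumes shows that every rank is at most $\bar p:=(1+4/\kappa)^n$.

If $U$ has rank $0$, then it contains no unit vector. In this case $U$-paths have no steep steps, and $\ell=E$. In general, each $U_v$ has a smaller rank than $U$. By induction and Proposition~\ref{step}, all $U$-excursions satisfy $\ell\le K^pE$, where $p$ is the rank of $U$. Taking $U=\B$, we see that every excursion satisfies $\ell\le GE$ with $G:=K^{\bar p}$.

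Given an arbitrary path and $z\in X^*$, the path $z,x^0,\ldots,x^N$ is an excursion with defect $\norm{x^0-z}+E$. It remains to take the infimum over $z\in X^*$.
\end{proof}

The next theorem turns this estimate into a function. The construction is that of the available storage in the theory of dissipative systems \cite{Willems}.

\begin{Theorem}\label{desing}
Let $f:\R^n\to\overline\R$ be proper, lower semicontinuous and convex with $X^*\ne\emptyset$. Let $c\in(0,1)$, and let $G=G(n,c)$ be as in Theorem~{\rm\ref{length}}. Then there is a $G$-Lipschitz function $V:\R^n\to\R$ with the following properties:
\begin{enumerate}[\bf(i)]
\item $d(x,X^*)\le V(x)\le G\,d(x,X^*)$ for all $x\in\R^n$.
\item $V(x^+)\le V(x)-\norm{x^+-x}$ for every $c$-steep step from $x$ to $x^+$.
\item If $f$ and $V$ are differentiable at $x\notin X^*$, then $1\le\norm{\nabla V(x)}\le G$, and the angle between $\nabla V(x)$ and $\nabla f(x)$ is at most $\arcsin c$.
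\end{enumerate}
\end{Theorem}
\begin{proof}
Let $V(x)$ be the supremum of $\ell-GE$ over all paths starting at $x$. The trivial path and Theorem~\ref{length} give $0\le V(x)\le G\,d(x,X^*)$. Placing the step from $x$ to $x^+$ in front of a path starting at $x^+$ shows that $V(x)\ge V(x^+)-G\norm{x^+-x}$ for all $x,x^+$, and that (ii) holds when this step is steep. Thus $V$ is $G$-Lipschitz. The step from $x\notin X^*$ to its projection onto $X^*$ is $1$-steep, so (ii) yields the lower bound in (i).

To verify (iii), put $u:=\nabla f(x)/\norm{\nabla f(x)}$, and let $w$ be a unit vector with $\ip{u,w}>c$. For small $t>0$, we have $f(x)-f(x-tw)\ge ct\norm{\nabla f(x)}$. By Lemma~\ref{criteria}(i), the step from $x$ to $x-tw$ is steep. Letting $t\downarrow0$ in (ii) gives $\ip{\nabla V(x),w}\ge1$. The choice $w=u$ shows that $\norm{\nabla V(x)}\ge1$ and that the angle between $\nabla V(x)$ and $u$ is acute. If this angle exceeded $\arcsin c$, the plane spanned by the two vectors would contain a unit vector $w\perp\nabla V(x)$ with $\ip{u,w}>c$, which is impossible.
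\end{proof}

\begin{Remark}
The function $\varphi\circ(f-\min f)$ of the PLK condition corresponds to the angle zero in (iii). For functions of this form, the lower bound on the gradient cannot always be achieved \cite{BDLM}. The two bounds cannot be achieved together even for $f(x)=x_1^2+x_2^4$, because the ratio of the largest to the smallest value of $\norm{\nabla f}$ on the level set $\{f=t\}$ is unbounded as $t\downarrow0$. Theorem~\ref{desing} shows that an arbitrarily small angle removes both obstructions.
\end{Remark}

\section{Convergence of First-Order Methods with Momentum}\label{methods}

We apply Theorem~\ref{length} to three methods. In each case, we build a path close to the iterates that consists of steep steps and of corrections with a finite total length.

\subsection{Inexact Gradient Descent with Momentum and Absolute Errors}

The following algorithm covers this subsection and the next one. For $\tau_k\equiv\tau$, $\varepsilon_k\equiv0$, and $\xi^k\equiv0$, it is the method IGDm of \cite{KMT}.

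\begin{Algorithm}[IGDm with absolute errors and noise]\label{IGDm}\quad
\begin{enumerate}[-]
\item {\bf Optimization problem:} \eqref{problem} with a convex function $f\in\mathcal C^{1,1}_L$ and $X^*\ne\emptyset$.
\item {\bf Initialization:} Choose $x^0=x^1\in\R^n$, $\nu\in(0,1)$, and deterministic sequences $\tau_k>0$, $\beta_k\ge0$, $\gamma_k\ge0$.
\item {\bf Parameter conditions:} $\bar\beta:=\sup\beta_k<1$ and $\bar\delta:=\sup|\beta_k-\gamma_k|<\infty$.
\item {\bf Iteration:} $(k\ge1)$ Given a tolerance $\varepsilon_k\ge0$ and a noise vector $\xi^k$, update
\begin{align*}
&x^k_\rin:=x^k+\beta_k(x^k-x^{k-1}),\qquad x^k_\rex:=x^k+\gamma_k(x^k-x^{k-1}),\\
&x^{k+1}:=x^k_\rin-\tau_k(g^k+\xi^k),\quad\text{where }\;\norm{g^k-\nabla f(x^k_\rex)}\le\nu\norm{g^k}+\varepsilon_k.
\end{align*}
\end{enumerate}
\end{Algorithm}

We begin with constant stepsizes under the parameter condition of \cite{KMT}.

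\begin{Theorem}\label{det}
Consider Algorithm~{\rm\ref{IGDm}} with $\xi^k\equiv0$, $\tau_k\equiv\tau$, and
\begin{align}\label{param}
\max\big\{L\tau,\ 2L\tau\bar\delta+(L\tau+1)\bar\beta^2\big\}<1-\nu.
\end{align}
If $\sum\varepsilon_k<\infty$, then $\{x^k\}$ converges to a point of $X^*$ and
\begin{align*}
\sum_{k=1}^\infty\norm{x^{k+1}-x^k}\le C\Big(d(x^1,X^*)+\tau\sum_{k=1}^\infty\varepsilon_k\Big),
\end{align*}
where $C$ depends only on $n,L,\tau,\nu,\bar\beta,\bar\delta$.
\end{Theorem}
\begin{proof}
Lemma~\ref{split} provides $\hat g^k$ with $\norm{\hat g^k-\nabla f(x^k_\rex)}\le\nu\norm{\hat g^k}$ and $\norm{\hat g^k-g^k}\le\varepsilon_k/(1-\nu)$. Put $z^k:=(x^k,x^{k-1})$ and $\hat z^k:=(x^k_\rin-\tau\hat g^k,x^k)$. Thus $\hat z^k$ results from $z^k$ by one iteration without absolute error. We use \cite[Proposition~3.2]{KMT}, whose proof treats a single iteration from an arbitrary pair $(x^k,x^{k-1})$. Under \eqref{param}, it gives constants $\alpha,C_1,C_2>0$, depending only on $L,\tau,\nu,\bar\beta,\bar\delta$, such that $H(x,y):=f(x)+\alpha\norm{x-y}^2$ satisfies
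\begin{align*}
C_1\norm{\hat z^k-z^k}^2\le H(z^k)-H(\hat z^k),\qquad\norm{\nabla H(z^k)}\le C_2\norm{\hat z^k-z^k}.
\end{align*}
The function $H$ is convex, and its minimizers are the pairs $(x,x)$ with $x\in X^*$. If $\hat z^k\ne z^k$, then $z^k$ is not a minimizer, and Lemma~\ref{criteria}(i) shows that the step from $z^k$ to $\hat z^k$ is $c$-steep for $H$ with $c:=\min\{1,C_1/C_2\}$. Moreover, $\norm{z^{k+1}-\hat z^k}\le\tau\varepsilon_k/(1-\nu)$. Theorem~\ref{length}, applied in $\R^{2n}$ to the initial parts of $z^1,\hat z^1,z^2,\hat z^2,\ldots$, gives the claimed estimate.

In particular, $x^k$ converges to some $\bar x$. Then $x^k_\rex\to\bar x$ and $g^k=(x^k_\rin-x^{k+1})/\tau\to0$. Since $\norm{\nabla f(x^k_\rex)}\le2\norm{g^k}+\varepsilon_k$, we conclude that $\nabla f(\bar x)=0$.
\end{proof}

By the reductions in \cite[Section~4]{KMT}, Theorem~\ref{det} applies to the extragradient method and to sharpness-aware minimization with momentum. Through the Moreau envelope, it also applies to the inexact proximal point method with momentum for any proper lower semicontinuous convex function with a minimizer. Summability of $\{\varepsilon_k\}$ is necessary, as $f\equiv0$ shows. The next remark shows that convexity cannot be replaced by the PLK condition.

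\begin{Remark}\label{poly}
Let $f(x)=3x_1^4x_2-x_2^3$ on $\R^3$, let $\beta_k=\gamma_k=0$, and fix any $\tau>0$ and $\nu\in(0,1)$. At $x=(t,\pm t^2,s)$, we have $\nabla f(x)=(\pm12t^5,0,0)$. Put $t_+:=t\mp12\tau t^5$ and $x^+:=(t_+,\pm t_+^2,s_+)$, where $|s_+-s|=\nu|t_+-t|/2$. For small $t>0$, the vector $g:=(x-x^+)/\tau$ satisfies
\begin{align*}
\norm{g-\nabla f(x)}\le(t+t_++\nu/2)|g_1|\le\nu\norm{g}.
\end{align*}
For each large $j$ in turn, follow the sheet $x_2=t^2$ until $t\le1/j$, switch to the sheet $x_2=-t^2$, follow it until $t\ge2/j$, and switch back. The two switches are absolute errors of size $O(j^{-2})$, so $\sum\varepsilon_k<\infty$. The variation of $t$ in round $j$ is at least $1/j$. Hence the signs of $s_+-s$ can be chosen so that $s$ oscillates between $0$ and $1$ forever. The iterates are bounded and do not converge, although every polynomial satisfies the PLK condition.
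\end{Remark}

\subsection{Stochastic Inexact Gradient Descent with Momentum}

We now turn to persistent noise and decreasing stepsizes. From here on, $\{\F_k\}$ is a filtration.

\begin{Assumption}\label{noise}
Each $\xi^k$ is $\F_{k+1}$-measurable, $\E[\xi^k\mid\F_k]=0$, and $\sup_k\E\norm{\xi^k}^2<\infty$. Moreover, $\sum\tau_k\varepsilon_k<\infty$ almost surely.
\end{Assumption}

The vectors $g^k$ need not be adapted, so the relative error may depend on the noise in any way. The next theorem determines exactly which stepsizes guarantee convergence.

\begin{Theorem}\label{stoch}
Let $\{\tau_k\}$ be positive and nonincreasing with $\sum\tau_k=\infty$, and let $\nu\in(0,1)$.
\begin{enumerate}[\bf(i)]
\item If $\sum\tau_k^{3/2}<\infty$, then every sequence generated by Algorithm~{\rm\ref{IGDm}} under Assumption~{\rm\ref{noise}} converges almost surely to a random point of $X^*$.
\item If $\sum\tau_k^{3/2}=\infty$, then there is a sequence generated by Algorithm~{\rm\ref{IGDm}} under Assumption~{\rm\ref{noise}}, with $f(x)=x_2^2/2$ on $\R^2$ and $\beta_k=\gamma_k=\varepsilon_k=0$, such that $\norm{x^k}\to\infty$ almost surely.
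\end{enumerate}
\end{Theorem}
\begin{proof}
To verify (i), we first remove the momentum by a standard change of variables; cf.\ \cite{GFJ}. Below, $C$ denotes deterministic constants. Put $v^k:=x^k-x^{k-1}$ and
\begin{align*}
b_k:=1+\beta_{k+1}+\beta_{k+1}\beta_{k+2}+\ldots\in\Big[1,\frac{1}{1-\bar\beta}\Big],\qquad\lambda_k:=b_k\tau_k,\qquad z^k:=x^k+\beta_kb_kv^k.
\end{align*}
Since $b_k=1+\beta_{k+1}b_{k+1}$, we have $z^{k+1}=x^k+b_kv^{k+1}$. Therefore,
\begin{align}\label{zv}
v^{k+1}=\beta_kv^k-\tau_k(g^k+\xi^k),\qquad z^{k+1}=z^k-\lambda_k(g^k+\xi^k).
\end{align}

Next we remove the noise. Take the intervals $I_i$ of Lemma~\ref{windows} for $\eta_k:=\tau_k/\tau_1$, and define
\begin{align*}
\zeta_i:=\max_{k\in I_i}\Big\|\sum_{j\in I_i,\,j\le k}\lambda_j\xi^j\Big\|,\qquad
y^k:=z^k+\sum_{j\in I_i,\,j<k}\lambda_j\xi^j\;\text{ for }\;k\in I_i.
\end{align*}
Doob's inequality gives $\E\zeta_i\le CS_i$. Since also $\sum\tau_k^2<\infty$, the random variable
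\begin{align*}
Z:=\sum_i\zeta_i+\sum_k\tau_k^2\norm{\xi^k}+\sum_k\tau_k\varepsilon_k
\end{align*}
is finite almost surely. Fix an outcome with $Z<\infty$. By \eqref{zv}, we have $y^{k+1}=y^k-\lambda_kg^k$ unless $k$ is the last index of some $I_i$. In that case, the two sides differ by at most $\zeta_i$.

For $k\in I_i$, we have $\norm{x^k_\rex-y^k}\le C\norm{v^k}+\zeta_i$. The Lipschitz continuity of $\nabla f$ and Lemma~\ref{split} thus provide $\hat g^k$ with
\begin{align*}
\norm{\hat g^k-\nabla f(y^k)}\le\nu\norm{\hat g^k},\qquad\norm{\hat g^k-g^k}\le C\big(\varepsilon_k+\zeta_i+\norm{v^k}\big).
\end{align*}
By \eqref{zv} and the monotonicity of the stepsizes, $\tau_{k+1}\norm{v^{k+1}}\le\bar\beta\tau_k\norm{v^k}+\tau_k^2(\norm{g^k}+\norm{\xi^k})$. Summing this inequality and using $v^1=0$ and $\sum_{k\in I_i}\tau_k\le2\tau_1$, we obtain
\begin{align}\label{corrections}
\sum_{k=1}^N\lambda_k\norm{\hat g^k-g^k}\le CZ+C\sum_{k=1}^N\tau_k^2\norm{g^k}\quad\text{for all }\;N\in\N.
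\end{align}

Choose $k_0$ such that $L\lambda_k\le1-\nu$ for $k\ge k_0$. We have $\ip{\nabla f(y^k),\hat g^k}\ge(1-\nu)\norm{\hat g^k}^2$ and $\norm{\nabla f(y^k)}\le2\norm{\hat g^k}$. For $k\ge k_0$, the descent lemma gives
\begin{align*}
f(y^k)-f(y^k-\lambda_k\hat g^k)\ge\frac{1-\nu}{2}\lambda_k\norm{\hat g^k}^2\ge\frac{1-\nu}{4}\norm{\nabla f(y^k)}\,\norm{\lambda_k\hat g^k}.
\end{align*}
By Lemma~\ref{criteria}(i), the step from $y^k$ to $y^k-\lambda_k\hat g^k$ is either null or $c$-steep with $c:=(1-\nu)/4$. Apply Theorem~\ref{length} to the path that visits $y^k$ and then $y^k-\lambda_k\hat g^k$ for $k=k_0,\ldots,N$. Its defect is at most $Z$ plus the left-hand side of \eqref{corrections}. Using \eqref{corrections} once more to pass from $\hat g^k$ to $g^k$, we find a finite number $Z'$, independent of $N$, such that
\begin{align*}
\sum_{k=1}^N\tau_k\norm{g^k}\le Z'+C\sum_{k=1}^N\tau_k^2\norm{g^k}.
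\end{align*}
Since $\tau_k\to0$, it follows that $\sum\tau_k\norm{g^k}<\infty$. Hence $\{y^k\}$ has finite length and converges to some $\bar x$. As $\zeta_i\to0$, we also have $z^k\to\bar x$. Then \eqref{zv} gives $\tau_k(g^k+\xi^k)\to0$ and so $v^k\to0$. Consequently, $x^k\to\bar x$ and $x^k_\rex\to\bar x$. Finally,
\begin{align*}
\sum_{k=1}^\infty\tau_k\norm{\nabla f(x^k_\rex)}\le\sum_{k=1}^\infty\tau_k\big(2\norm{g^k}+\varepsilon_k\big)<\infty,
\end{align*}
and $\sum\tau_k=\infty$ forces $\nabla f(\bar x)=0$. This proves (i).

To verify (ii), take $x^1=0$, $g^k:=(\nu|x_2^k|,x_2^k)$, and $\xi^k:=(0,\omega_k)$ with independent standard Gaussian variables $\omega_k$. Then $\norm{g^k-\nabla f(x^k)}\le\nu\norm{g^k}$ and $x_1^{k+1}=-\nu\sum_{j\le k}\tau_j|x_2^j|$. The coordinate $x_2^k$ is a centered Gaussian variable whose variance satisfies $q_{k+1}=(1-\tau_k)^2q_k+\tau_k^2$. Put $a:=\min\{\tau_1,1/2\}$. We have $q_2\ge a\tau_2$, and $q_k\ge a\tau_k$ implies that
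\begin{align*}
q_{k+1}\ge(1-2\tau_k)a\tau_k+\tau_k^2\ge a\tau_k\ge a\tau_{k+1}.
\end{align*}
Thus $q_k\ge a\tau_k$ for all $k\ge2$. Suppose that the event $A:=\{\sum\tau_k|x_2^k|\le R\}$ has probability $p>0$ for some $R<\infty$. Choose $r>0$ with $\mathbb P(|\omega_1|\le r)\le p/2$. Then $\E[{\bf 1}_A|x_2^k|]\ge rp\sqrt{q_k}/2$, and so
\begin{align*}
R\ge\E\Big[{\bf 1}_A\sum_k\tau_k|x_2^k|\Big]\ge\frac{rp\sqrt a}{2}\sum_{k\ge2}\tau_k^{3/2}=\infty.
\end{align*}
This contradiction shows that $x_1^k\to-\infty$ almost surely.
\end{proof}

\begin{Remark}
Theorem~\ref{stoch} covers stochastic gradient methods with \emph{arbitrary} $\F_k$-measurable symmetric preconditioners that are uniformly bounded and uniformly positive definite. After rescaling the stepsizes, we may assume that $I\preceq P_k\preceq\mu I$ with $\mu>1$. Then $g^k:=P_k\nabla f(x^k_\rex)$ satisfies \eqref{oracle} with $\nu=1-1/\mu$ and $\varepsilon=0$, and the preconditioned noise satisfies Assumption~\ref{noise} if the original noise does. For $\tau_k=k^{-a}$, the range given by the theorem is $2/3<a\le1$. Without relative errors, stochastic gradient descent converges for $1/2<a\le1$ by the Robbins-Siegmund theorem \cite{RS}. Thus any positive relative error moves the threshold from $1/2$ to $2/3$, and no relative error below one moves it further.
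\end{Remark}

\subsection{Adaptive Subgradient Methods with Momentum}

This subsection deals with nonsmooth objectives and with preconditioners that depend on the current sample.

\begin{Algorithm}[adaptive stochastic subgradient method with momentum]\label{ASm}\quad
\begin{enumerate}[-]
\item {\bf Optimization problem:} \eqref{problem} with a convex $B$-Lipschitz function $f$ and $X^*\ne\emptyset$.
\item {\bf Initialization:} Choose $x^1\in\R^n$, $\beta\in[0,1)$, a matrix $P_0$, and deterministic $\tau_k>0$, $\eta_k\in(0,1]$. Put $m^0:=0$.
\item {\bf Parameter conditions:} $\{\tau_k\}$ and $\{\tau_k^2/\eta_k\}$ are nonincreasing, and $\sum\tau_k=\sum\eta_k=\infty$.
\item {\bf Iteration:} $(k\ge1)$ Take an $\F_{k+1}$-measurable vector $g^k$ with $\norm{g^k}\le B$ and $\E[g^k\mid\F_k]\in\partial f(x^k)$, take an $\F_{k+1}$-measurable matrix $P_k$, and update
\begin{align*}
m^k:=\beta m^{k-1}+(1-\beta)g^k,\qquad x^{k+1}:=x^k-\tau_kP_km^k.
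\end{align*}
\end{enumerate}
\end{Algorithm}

The preconditioners may have infinite total variation and need not converge. We only limit their speed.

\begin{Assumption}\label{metric}
The matrices $P_k$, $k\ge0$, are symmetric. There is a constant $\mu\ge1$ such that almost surely
\begin{align*}
\mu^{-1}I\preceq P_k\preceq\mu I\;\text{ for all }\;k\ge0,\qquad\sum_{k=a}^b\norm{P_k-P_{k-1}}\le\mu\Big(1+\sum_{k=a}^b\eta_k\Big)\;\text{ for all }\;1\le a\le b.
\end{align*}
\end{Assumption}

\begin{Theorem}\label{adaptive}
If Assumption~{\rm\ref{metric}} holds and $\sum\tau_k\sqrt{\eta_k}<\infty$, then the iterates of Algorithm~{\rm\ref{ASm}} converge almost surely to a random point of $X^*$.
\end{Theorem}
\begin{proof}
Here $C$ denotes constants depending only on $B,\beta,\mu$. The point $z^k:=x^k-\frac{\beta}{1-\beta}\tau_kP_{k-1}m^{k-1}$ is $\F_k$-measurable. Since $\norm{m^k}\le B$, we have $\norm{z^k-x^k}\le C\tau_k$. A direct calculation gives
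\begin{align*}
z^{k+1}=z^k-\tau_kP_{k-1}g^k+e^k,\qquad e^k:=\frac{1}{1-\beta}\big(\tau_k(P_{k-1}-P_k)+\beta(\tau_k-\tau_{k+1})P_k\big)m^k.
\end{align*}
Fix an interval $I_i=\{a,\ldots,b\}$ from Lemma~\ref{windows}. We compare $z^k$ with the proximal sequence defined by $y_i^a:=z^a$ and
\begin{align*}
y_i^{k+1}=y_i^k-\tau_kP_{k-1}w^k,\qquad w^k\in\partial f(y_i^{k+1}),\qquad k\in I_i.
\end{align*}
With the notation $|x|_k^2:=\ip{x,P_{k-1}^{-1}x}$, the point $y_i^{k+1}$ is the unique minimizer of $f+|\cdot-y_i^k|_k^2/(2\tau_k)$. In particular, $y_i^{k+1}$ and $w^k$ are $\F_k$-measurable, and $\norm{w^k}\le B$. Put $\delta^k:=z^k-y_i^k$ and $\zeta_i:=\max_{a\le k\le b+1}\norm{\delta^k}$. We first show that
\begin{align}\label{shadow}
\E\zeta_i\le CS_i.
\end{align}

Write $\delta^{k+1}=\hat\delta^k+e^k$ with $\hat\delta^k:=\delta^k-\tau_kP_{k-1}(g^k-w^k)$, and define
\begin{align*}
Y_k:=|\delta^k|_k^2+\tau_a^2,\qquad\hat Y_k:=|\hat\delta^k|_k^2+\tau_a^2,\qquad\theta_k:=\norm{P_k-P_{k-1}}+\frac{\tau_k-\tau_{k+1}}{\tau_a}.
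\end{align*}
The monotonicity of $\partial f$ gives $\ip{\E[g^k\mid\F_k]-w^k,\,x^k-y_i^{k+1}}\ge0$, and $x^k-y_i^{k+1}$ differs from $\delta^k$ by at most $C\tau_k$. Hence
\begin{align*}
\E[\hat Y_k\mid\F_k]\le Y_k-2\tau_k\ip{\E[g^k\mid\F_k]-w^k,\delta^k}+C\tau_k^2\le Y_k+C\tau_k^2.
\end{align*}
Furthermore, $|\cdot|_{k+1}\le(1+C\theta_k)|\cdot|_k$ and $\norm{e^k}\le C\tau_a\theta_k\le C\theta_k\hat Y_k^{1/2}$. The triangle inequality gives $Y_{k+1}^{1/2}\le(1+C\theta_k)\hat Y_k^{1/2}$, and so $Y_{k+1}\le e^{C\theta_k}\hat Y_k$. The sum $\Theta_k:=\sum_{a\le j<k}\theta_j$ is $\F_k$-measurable, and it is at most $3\mu+1$ for $k\le b+1$ by Assumption~\ref{metric}. It follows that, for a sufficiently large $C$,
\begin{align*}
e^{-C\Theta_k}Y_k+C\sum_{j=k}^b\tau_j^2,\qquad a\le k\le b+1,
\end{align*}
is a nonnegative supermartingale with initial value at most $(1+C)S_i^2$. Its maximal inequality yields $\mathbb P(\zeta_i\ge t)\le\min\{1,CS_i^2/t^2\}$ for $t>0$. Integrating over $t$ proves \eqref{shadow}.

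By \eqref{shadow} and Lemma~\ref{windows}, $\sum\zeta_i<\infty$ almost surely. Fix such an outcome, and join the proximal sequences of all intervals into one sequence. We have
\begin{align*}
\ip{w^k,y_i^k-y_i^{k+1}}\ge\mu^{-1}\tau_k\norm{w^k}^2\ge\mu^{-2}\norm{w^k}\,\norm{y_i^k-y_i^{k+1}}.
\end{align*}
By Lemma~\ref{criteria}(ii), every nonzero proximal step is $\mu^{-2}$-steep. The step from $y_i^{b+1}$ to the next starting point $z^{b+1}$ has length at most $\zeta_i$. Theorem~\ref{length} shows that the joined sequence has finite length, and so it converges to some $\bar x$. Since $\norm{x^k-y_i^k}\le\zeta_i+C\tau_k\le\zeta_i+CS_i$ for $k\in I_i$, we get $x^k\to\bar x$. The finite length also gives $\sum\tau_k\norm{w^k}<\infty$, so $w^k\to0$ along a subsequence. The graph of $\partial f$ is closed, and therefore $0\in\partial f(\bar x)$.
\end{proof}

Adam \cite{KB}, with parameters $\beta_1=\beta$, $\beta_{2,k}=1-\eta_k$, and $\epsilon>0$, is Algorithm~\ref{ASm} with
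\begin{align}\label{adam}
v^0:=0,\qquad v_j^k:=(1-\eta_k)v_j^{k-1}+\eta_k(g_j^k)^2,\qquad P_k:={\rm diag}\Big(\big((v_j^k)^{1/2}+\epsilon\big)^{-1}\Big)_{j=1}^n.
\end{align}
The case $\beta=0$ is RMSProp.

\begin{Corollary}\label{cor adam}
The iterates of Algorithm~{\rm\ref{ASm}} with the preconditioners \eqref{adam} converge almost surely to a minimizer of $f$ whenever $\sum\tau_k\sqrt{\eta_k}<\infty$. In particular, this holds for $\tau_k=\tau_1k^{-a}$ and $\eta_k=\eta_1k^{-b}$ with $a,b\in(0,1]$ and $a+b/2>1$.
\end{Corollary}
\begin{proof}
The number $(v_j^k)^{1/2}$ lies in $[0,B]$ and decreases by at most $B\eta_k$ at iteration $k$. Its total variation over any interval $I$ of iterations is thus at most $B+2B\sum_{k\in I}\eta_k$. On $[0,B]$, the function $t\mapsto1/(t+\epsilon)$ is Lipschitz and lies between positive constants. Hence Assumption~\ref{metric} holds, and Theorem~\ref{adaptive} applies. For the power schedules, $a+b/2>1$ and $b\le1$ imply that $2a>b$, so the parameter conditions are satisfied.
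\end{proof}

For $b=1$, the corollary covers the whole range $1/2<a\le1$ known for the unpreconditioned stochastic subgradient method. The usual bias corrections multiply $(v^k_j)^{1/2}$ and $P_k$ by deterministic monotone sequences lying between positive constants. They preserve Assumption~\ref{metric}, and hence the conclusion.

\section{Concluding Remarks and Future Research}\label{conc}

We have shown that every convex function on $\R^n$ with a minimizer admits a Lipschitz desingularizing function, provided that its gradient may deviate from that of the objective by an arbitrarily small angle. This gives one framework for relative errors, absolute errors, and noise. It yields necessary and sufficient conditions for convergence of the iterates of deterministic and stochastic IGDm, as well as almost sure convergence of the iterates of Adam on nonsmooth convex problems.

Several questions remain open. Our constant $G(n,c)$ is an iterated exponential in $n$, so the results establish convergence but give no practical rates. Some dependence on $n$ is unavoidable even for exact gradient descent on quadratics \cite{GBR}, and the true order of $G$ is unknown. We have not shown that the condition of Corollary~\ref{cor adam} is necessary for Adam, whose preconditioner is far from adversarial. It would also be useful to identify nonconvex classes with Lipschitz desingularizing functions, since Remark~\ref{poly} shows that the PLK condition is not enough.

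\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137 (2013), 91--129.

\bibitem{BB} A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 31 (2021), 244--274.

\bibitem{BCS} A. S. Berahas, L. Cao and K. Scheinberg. Stochastic and noisy oracles in smooth continuous optimization. arXiv:2610.41086, 2026.

\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. \emph{SIAM J. Optim.} 10 (2000), 627--642.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet. Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity. \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

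\bibitem{BP} J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. \emph{Math. Program.} 195 (2022), 553--603.

\bibitem{CV} P. L. Combettes and B. C. V\~u. Variable metric quasi-Fej\'er monotonicity. \emph{Nonlinear Anal.} 78 (2013), 17--31.

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.} 25 (2015), 1211--1239.

\bibitem{DDD} A. Daniilidis, R. Deville and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. arXiv:1802.09637, 2018.

\bibitem{DK} S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv:2102.09385, 2021.

\bibitem{GFJ} E. Ghadimi, H. R. Feyzmahdavian and M. Johansson. Global convergence of the heavy-ball method for convex optimization. \emph{European Control Conference}, 2015.

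\bibitem{Grunbaum} B. Gr\"unbaum. Measures of symmetry for convex sets. In \emph{Convexity}, Proc. Sympos. Pure Math. 7, Amer. Math. Soc., 1963, 233--270.

\bibitem{GBR} C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.} 22 (2021), 1--63.

\bibitem{KMT} P. D. Khanh, B. S. Mordukhovich and D. B. Tran. Convergence of first-order algorithms with momentum from the perspective of an inexact gradient descent method. arXiv:2505.03050, 2025.

\bibitem{KB} D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.

\bibitem{MP} P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata} 38 (1991), 211--227.

\bibitem{QMM} J. Qiu, B. Ma and A. Milzarek. Convergence of SGD with momentum in the nonconvex case: a time window-based analysis. arXiv:2405.16954, 2024.

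\bibitem{RKK} S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. \emph{ICLR}, 2018.

\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, Academic Press, 1971, 233--257.

\bibitem{Rock} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{ST} E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. \emph{J. Lond. Math. Soc.} 96 (2017), 455--481.

\bibitem{Tadic} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.} 125 (2015), 1715--1755.

\bibitem{TP} C. Traor\'e and E. Pauwels. Sequential convergence of AdaGrad algorithm for smooth convex optimization. \emph{Oper. Res. Lett.} 49 (2021), 452--458.

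\bibitem{VTG} A. Vasin, A. Tyurin and A. Gasnikov. Adaptive first-order methods with composite gradient error. arXiv:2610.24863, 2026.

\bibitem{VG} P. Vernimmen and F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.

\bibitem{Willems} J. C. Willems. Dissipative dynamical systems, Part I: general theory. \emph{Arch. Ration. Mech. Anal.} 45 (1972), 321--351.

\bibitem{XHLT} N. Xiao, X. Hu, X. Liu and K.-C. Toh. Adam-family methods for nonsmooth optimization with convergence guarantees. \emph{J. Mach. Learn. Res.} 25 (2024).

\end{thebibliography}
\end{document}
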